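\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\U}{\underline{U}}
\newcommand{\kb}{{\bar{k}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}[1]{\mathbf{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Tree Coding for Sensing: A Short Proof of an Inner Bound for
Integrated Sensing and Communication over MACs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two transmitters send messages over a finite-alphabet memoryless
state-dependent multiple-access channel (MAC), and each estimates a state
sequence from its generalized feedback. We give a short, self-contained proof
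of the inner bound of Ahmadipour, Wigger, and Kobayashi on the
capacity-distortion region of this channel. The proof uses a random tree code,
in which everything the transmitters have exchanged so far selects the next
codebook, and it samples the descriptions of the feedback signals exactly from
their test channels. The receiver is then analyzed by one count of wrong paths
and the usual union bound for a MAC. No compression rates, covering or Markov
lemma, binning, backward decoding, or Fourier-Motzkin elimination are needed.
The proof covers constraints that hold with equality, and it gives the bound
with several constraints deleted, a form due to Liu \emph{et al.}
\end{abstract}

\section{Introduction}

A terminal that listens to the echoes of its transmission can learn about its
surroundings while it sends data. The resulting tradeoff between rate and
sensing distortion was determined for memoryless point-to-point channels in
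\cite{KCK}. For the multiple-access channel (MAC), an inner bound was derived
in \cite{KHKC} from Willems' generalized-feedback code \cite{Willems}.
Ahmadipour, Wigger, and Kobayashi \cite[Theorem~1]{AWK} enlarged it by letting
each transmitter describe its observations to the other one.

The proof in \cite{AWK}, and in the journal version \cite{AW}, adds two
compression codebooks to Willems' code and decodes backward. This leads to
fifteen inequalities in six auxiliary rates, nine of them for the receiver,
and then to a Fourier-Motzkin elimination. Liu \emph{et al.}
\cite[Theorems~3 and~4]{Liu} reach a region containing that of \cite{AWK} by
letting the cooperative codeword also carry past descriptions. Their proof
uses distributed Wyner-Ziv coding, backward decoding, and termination blocks
that allow the backward decoder to start.

In this paper we keep Willems' three layers of codewords, as well as the idea
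from \cite{Liu} of cooperating on the descriptions, and we shorten the proof by
two changes. First, the \emph{entire} history of common messages and
descriptions selects the codebook of each block. A hypothesis that gets this
history wrong once is, from two blocks later on, tested only against codebooks
that were never used. It therefore does not matter which part was wrong, and a
single sum-rate condition excludes all such hypotheses. All blocks, including
the last ones, are encoded and tested by the same rule. Second, a description
is drawn \emph{exactly} from its test channel with the help of public
exponential weights, and it serves as its own index. As long as the
transmitters decode correctly, each block thus coincides with an i.i.d.\ block
of the target law, and joint typicality is just the law of large numbers. What
remains is one inequality per transmitter and four for the receiver, and the
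rate split can be written down directly.

Both tools have a history. Random tree codes, analyzed through the first point
where a wrong path diverges, are classical \cite{Forney}; see \cite{DCS} for a
multi-terminal use. Appending message-free blocks to resolve the last
descriptions is known from relaying \cite{WuXie,HouKramer}. The sampling rule
is the finite-alphabet Poisson functional representation of Li and El~Gamal
\cite{LiElGamal}. It replaces covering arguments in \cite{LiAnantharam,LiuLi},
where a code is likewise compared with an ideal system. Exploiting side
information without binning is as in \cite{Tuncel} and in \cite{AWK} itself.
Our contribution is the proof obtained by combining these ideas; we claim no
new region.

\textit{Notations:} For $k\in\{1,2\}$, the other index is $\kb$. For
$\K\subseteq\{1,2\}$, let $X_\K:=(X_k)_{k\in\K}$ and
$\K^c:=\{1,2\}\setminus\K$. We write $[1:r]:=\{1,\ldots,\lfloor r\rfloor\}$,
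and logarithms are binary. Boldface letters are sequences of length $N$, and a
probability mass function (pmf) evaluated at sequences means its $N$-fold
product. Conditional pmfs given null events are fixed arbitrarily.

\section{System Model}

We use the model of \cite{AWK}, with two transmitters (Txs) and one receiver
(Rx). The state pairs $(S_{1,i},S_{2,i})$ are i.i.d.\ $P_{S_1S_2}$. A memoryless
channel $P_{YZ_1Z_2|S_1S_2X_1X_2}$ delivers $Y$ to the Rx and the feedback
$Z_k$ to Tx~$k$. Input, output, state, and auxiliary alphabets are finite.

The messages $W_k$ are uniform on $[1:2^{nR_k}]$ and independent of each other
and of the states. With a code of length $n$, Tx~$k$ sends
$X_{k,i}=\Omega_{k,i}(W_k,Z_k^{i-1})$ at time $i$ and finally outputs an
estimate $\hat S_k^n=\phi_k(X_k^n,Z_k^n)$. The Rx outputs
$(\hat W_1,\hat W_2)=g(Y^n)$. The distortion functions $d_k$ take values in
$[0,d_{\max}]$, where $d_{\max}<\infty$.

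\begin{definition}
The capacity-distortion region $\CD$ is the closure of the set of nonnegative
tuples $(R_1,R_2,D_1,D_2)$ that admit codes with
$\Pr((\hat W_1,\hat W_2)\neq(W_1,W_2))\to0$ and
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E[d_k(S_{k,i},\hat S_{k,i})]\le D_k,
\quad k=1,2.
\]
\end{definition}

Put $\U:=(U_0,U_1,U_2)$ and $O_k:=(\U,X_k,Z_k)$. We consider joint pmfs of the
form
\begin{multline}\label{eq:pmf}
P=P_{U_0}P_{U_1|U_0}P_{U_2|U_0}P_{X_1|U_0U_1}P_{X_2|U_0U_2}\\
\cdot P_{S_1S_2}P_{YZ_1Z_2|S_1S_2X_1X_2}P_{V_1|O_1}P_{V_2|O_2}
\end{multline}
and define
\begin{subequations}\label{eq:defs}
\begin{align}
\ell_k&:=H(V_k|O_\kb)-H(V_k|O_k)=I(V_k;O_k|O_\kb),\\
\alpha_k&:=I(U_k;X_\kb Z_\kb|U_0U_\kb)-\ell_k,\\
\beta_\K&:=I(X_\K;YV_1V_2|\U X_{\K^c}),\\
\gamma&:=I(X_1X_2;Y)-H(V_1V_2|\U X_1X_2Y)\nonumber\\
&\qquad+H(V_1|O_1)+H(V_2|O_2).
\end{align}
\end{subequations}

\begin{theorem}\label{th:main}
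A nonnegative tuple $(R_1,R_2,D_1,D_2)$ lies in $\CD$ if there are a pmf
\eqref{eq:pmf} and functions $\psi_1,\psi_2$ such that, for $k=1,2$ and all
nonempty $\K\subseteq\{1,2\}$,
\begin{subequations}\label{eq:region}
\begin{align}
\alpha_k&\ge0,\label{eq:alpha}\\
\sum_{k\in\K}(R_k-\alpha_k)&\le\beta_\K,\label{eq:beta}\\
R_1+R_2&\le\gamma,\label{eq:gamma}\\
\E[d_k(S_k,\psi_k(O_k,V_\kb))]&\le D_k.\label{eq:dist}
\end{align}
\end{subequations}
\end{theorem}

\begin{remark}
The rate constraints in \eqref{eq:region} are those of
\cite[Theorem~3]{Liu} when the private descriptions in that theorem are
constant. We do not treat private descriptions.
\end{remark}

To state the theorem of \cite{AWK}, abbreviate
\begin{align*}
I_0&:=I(V_1;X_1X_2Y|\U)+I(V_2;X_1X_2YV_1|\U)\\
&\phantom{:}=H(V_1|\U)+H(V_2|\U)-H(V_1V_2|\U X_1X_2Y),\\
I_k&:=I(V_k;X_kZ_k|\U)=H(V_k|\U)-H(V_k|O_k),
\end{align*}
for $k=1,2$. Thus $I_0$ is symmetric in the two users, and cancelling the terms
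$H(V_k|\U)$ shows that
\begin{align*}
\alpha_k&=I(U_k;X_\kb Z_\kb|U_0U_\kb)+I(V_k;X_\kb Z_\kb|\U)-I_k,\\
\gamma&=I(X_1X_2;Y)+I_0-I_1-I_2.
\end{align*}
These are the expressions that appear in \cite{AWK}.

\begin{corollary}[Theorem 1 of \cite{AWK}]\label{cor}
Take a pmf \eqref{eq:pmf} with $P_{V_k|O_k}=P_{V_k|U_0U_\kb X_kZ_k}$, and let
$\phi_k^*$ be an optimal estimator of $S_k$ from $(X_k,Z_k,U_\kb,V_\kb)$. A
nonnegative tuple $(R_1,R_2,D_1,D_2)$ lies in $\CD$ if, for $k=1,2$,
\begin{align*}
&R_k\le\alpha_k+\min\big\{\beta_{\{k\}},\;I(X_k;Y|U_0X_\kb)+I_0-I_k,\\
&\hspace{2.4cm}I(X_1X_2;Y|U_0U_k)+I_0-I_\kb,\\
&\hspace{2.4cm}I(X_1X_2;Y|U_0)+I_0-I_1-I_2\big\},\\
&R_1+R_2\le\alpha_1+\alpha_2+\min\big\{\beta_{\{1,2\}},\\
&\hspace{2.4cm}I(X_1X_2;Y|U_0U_2)+I_0-I_1,\\
&\hspace{2.4cm}I(X_1X_2;Y|U_0U_1)+I_0-I_2,\\
&\hspace{2.4cm}I(X_1X_2;Y|U_0)+I_0-I_1-I_2\big\},\\
&R_1+R_2\le\gamma,\qquad\alpha_k\ge0,\\
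&I(X_1X_2;Y|U_0)+I_0\ge I_1+I_2,\\
&I(X_k;Y|U_0X_\kb)+I_0\ge I_k,\\
&\E[d_k(S_k,\phi_k^*(X_k,Z_k,U_\kb,V_\kb))]\le D_k.
\end{align*}
\end{corollary}
\begin{proof}
Keep only the first entry of each minimum, and apply Theorem~\ref{th:main} with
$\psi_k=\phi_k^*$.
\end{proof}

The proof in \cite{AWK} starts from constraints that hold strictly. We also
treat equality, which cannot always be avoided.

\begin{example}
In \cite[Example~1]{AWK}, Tx~1 observes only a state: $Z_1=S_2$. Then
$I(U_2;X_1Z_1|U_0U_1)=0$, so every pmf satisfying \eqref{eq:alpha} has
$\alpha_2=0$.
\end{example}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Fix $P,\psi_1,\psi_2$ satisfying \eqref{eq:dist}. By the explicit choice in
Appendix~\ref{app:rates}, it is enough to treat rates $R_k=R_{k,c}+R_{k,p}$
whose nonnegative common and private parts satisfy:
\begin{itemize}
\item[(C1)] for each $k$, either $R_{k,c}<\alpha_k$ or $R_{k,c}=\ell_k=0$;
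\item[(C2)] $\sum_{k\in\K}R_{k,p}<\beta_\K$ for each nonempty
$\K\subseteq\{k:R_{k,p}>0\}$;
\item[(C3)] either $R_1+R_2<\gamma$ or $R_1=R_2=0$.
\end{itemize}
Take $\epsilon>0$ so small that the strict inequalities in force hold with a
margin of $13\epsilon$. Put
$\kappa:=R_1+R_2+\log(|\mathcal V_1||\mathcal V_2|)$ and fix an integer
$L>2\kappa/\epsilon$. For a positive integer $B$, we use $T:=B+L+1$ blocks of
length $N:=\lfloor n/T\rfloor$ and ignore any leftover channel uses.

Call a tuple of sequences \emph{typical} if each of its subtuples $\s f$, with
corresponding variables $F$, satisfies
$|\frac1N\log P_F(\s f)+H(F)|\le\epsilon$. For typical $(\s f,\s g)$ we then have
\begin{equation}\label{eq:typ}
\Big|\frac1N\log P_{F|G}(\s f|\s g)+H(F|G)\Big|\le2\epsilon,
\end{equation}
which gives the two usual bounds:
\begin{itemize}
\item[(T1)] At most $2^{N(H(F|G)+2\epsilon)}$ sequences $\s f$ are typical with a
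given $\s g$.
\item[(T2)] For given $\s g,\s q$ and $\s F\sim P_{F|G}(\cdot|\s g)$, the tuple
$(\s F,\s g,\s q)$ is typical with probability at most
$2^{-N(I(F;Q|G)-4\epsilon)}$.
\end{itemize}
Descriptions are sampled by the following rule \cite{LiElGamal}.

\begin{lemma}\label{lem:race}
Let $p$ be a pmf with finite support and let the $E(v)$ be independent
$\mathrm{Exp}(1)$ variables. Let $\xi$ be the minimum of $E(v)/p(v)$ over the
support, attained at $V$. Then $V\sim p$ and $\xi\sim\mathrm{Exp}(1)$.
\end{lemma}
\begin{proof}
Since $E(v)/p(v)$ is exponential with rate $p(v)$, we have
$\Pr(V=v,\xi>t)=\int_t^\infty p(v)\prod_{v'}e^{-p(v')r}\,dr=p(v)e^{-t}$.
\end{proof}

\subsection{Code Construction}

Write $W_k$ as $B$ pairs $(M_{k,b},J_{k,b})$, with a common index in
$\mathcal M_k:=[1:2^{NR_{k,c}}]$ and a private index in
$\mathcal J_k:=[1:2^{NR_{k,p}}]$. For $b>B$ both indices equal $1$. After block
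$b$, Tx~$k$ will form a description $\s V_{k,b}\in\mathcal V_k^N$; the sequence
$\s V_{k,0}$ is fixed in advance. In block $b$, Tx~$k$ tells the other Tx its
\emph{announcement}
\[
A_{k,b}:=(M_{k,b},\s V_{k,b-1})\in\mathcal A_k:=\mathcal M_k\times\mathcal V_k^N.
\]
The \emph{history} after block $b$ is $A^b:=(A_{1,t},A_{2,t})_{t\le b}$.

A random \emph{codebook} consists of one word $\s u_0\sim P_{U_0}$ and, for
$k=1,2$:
\begin{itemize}
\item a word $\s u_k(a)\sim P_{U_k|U_0}(\cdot|\s u_0)$ for each
$a\in\mathcal A_k$;
\item a word $\s x_k(a,j)\sim P_{X_k|U_0U_k}(\cdot|\s u_0,\s u_k(a))$ for each
$a\in\mathcal A_k$ and $j\in\mathcal J_k$;
\item a weight $E_k(\s v)\sim\mathrm{Exp}(1)$ for each $\s v\in\mathcal V_k^N$.
\end{itemize}
Every draw uses fresh randomness. We call $\s v\in\mathcal V_k^N$ \emph{light} if
\[
E_k(\s v)\le q_k:=2^{-N(H(V_k|O_k)-3\epsilon)}.
\]
A fixed sequence is light with probability at most $q_k$.

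For each $b\in[1:T]$ and each $h\in(\mathcal A_1\times\mathcal A_2)^{b-1}$, draw
an independent block-$b$ codebook $\mathcal C(h)$. All terminals know this tree
of codebooks. In the rules below, ties are broken in a fixed order, and an
unsuccessful search returns a fixed default.

\subsection{Operations at Tx 1 (Tx 2 Is Symmetric)}

Tx~1 keeps a list of candidates for the latest description of Tx~2, starting
from $\mathcal L_{2,0}:=\{\s V_{2,0}\}$. In block $b$ it uses the codebook
$\mathcal C(A^{b-1})$, with its guesses in place of Tx~2's announcements, as
follows.
\begin{enumerate}
\item It sends $\s X_{1,b}:=\s x_1(A_{1,b},J_{1,b})$ and observes $\s Z_{1,b}$.
\item Its guess of $A_{2,b}$ is an $a\in\mathcal M_2\times\mathcal L_{2,b-1}$ for
which
\begin{equation}\label{eq:tx}
\big(\s u_0,\s u_1(A_{1,b}),\s u_2(a),\s X_{1,b},\s Z_{1,b}\big)
\end{equation}
is typical. Let $\s O_{1,b}$ be the tuple \eqref{eq:tx} at this guess.
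\item It forms its description
\[
\s V_{1,b}:=\argmin_{\s v}\frac{E_1(\s v)}{P_{V_1|O_1}(\s v|\s O_{1,b})}.
\]
\item If $\ell_2>0$, it lets $\mathcal L_{2,b}$ be the set of light
$\s v\in\mathcal V_2^N$ that are typical with $\s O_{1,b}$. If $\ell_2=0$, the
list contains only the minimizer of
$E_2(\s v)/P_{V_2|O_1}(\s v|\s O_{1,b})$.
\end{enumerate}
To estimate the states of block $b\le B$, it applies $\psi_1$ symbolwise to
$\s O_{1,b}$ and the description contained in its guess of $A_{2,b+1}$. Its other
estimates are constant. These estimates use $W_1$, a dependence that is removed
at no cost in Appendix~\ref{app:analysis}.

\subsection{Decoding at the Rx}

A \emph{path} assigns to each block $b\in[1:T]$ an \emph{entry}
$(m_{k,b},j_{k,b},\s v_{k,b})_{k=1,2}$ in
$\prod_k(\mathcal M_k\times\mathcal J_k\times\mathcal V_k^N)$. There are at most
$2^{N\kappa}$ possible entries per block. With $\s v_{k,0}:=\s V_{k,0}$, a path
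defines announcements $a_{k,b}:=(m_{k,b},\s v_{k,b-1})$ and histories $a^b$. It
\emph{passes} block $b$ if, in the codebook $\mathcal C(a^{b-1})$, both
$\s v_{1,b}$ and $\s v_{2,b}$ are light and
\begin{equation}\label{eq:rx}
\Big(\s u_0,\big(\s u_k(a_{k,b}),\s x_k(a_{k,b},j_{k,b}),\s v_{k,b}\big)_{k=1,2},
\s Y_b\Big)
\end{equation}
is typical. The Rx picks a path that passes all $T$ blocks and outputs the
message indices of its first $B$ entries. The later entries need not be correct.

Appendix~\ref{app:analysis} shows that, as $n\to\infty$, suitable realizations
of this code have vanishing error probability, rates tending to
$\frac BT R_k$, and distortions asymptotically at most
\begin{equation}\label{eq:final}
D_k+\epsilon+d_{\max}\frac{L+1}{T}.
\end{equation}
Because $L$ does not depend on $B$, letting $B\to\infty$ and then
$\epsilon\to0$ proves Theorem~\ref{th:main}.

\section{Summary}

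We proved the inner bound of \cite{AWK} for finite alphabets, equality cases
included, from the law of large numbers, elementary counting, and
Lemma~\ref{lem:race}. Exact sampling takes the place of the compression
analysis. Indexing the codebooks by the whole history merges all of the Rx's
errors in common messages and descriptions into a single case.

\appendices

\section{Analysis of Errors and Distortions}\label{app:analysis}

Fix the two messages; no bound below depends on their values. We study the
\emph{ideal system}, in which each guess in Step~2 is immediately overwritten
by the true announcement. Run it with the same codebooks and channel randomness
as the real system. If all guesses in the ideal system are right, the two
systems coincide. It therefore suffices to bound error probabilities in the
ideal system, and since $T$ is fixed, we can do so for one block at a time.

\subsubsection{The true sequences}
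Let $\mathcal F_{b-1}$ consist of all codebooks, states, and outputs of blocks
$1,\ldots,b-1$. It determines $A^b$ and the lists $\mathcal L_{k,b-1}$, and it is
independent of the block-$b$ codebooks. Given $\mathcal F_{b-1}$, block $b$ thus
uses fixed indices in a fresh codebook. Its selected words, states, and outputs
are therefore i.i.d.\ according to the corresponding marginal of $P$, and they
are independent of the two independent families of weights in this codebook.
Lemma~\ref{lem:race} now shows that \emph{the true sequences of block $b$,
including $\s V_{1,b}$ and $\s V_{2,b}$, are exactly i.i.d.\ $P$}. In particular,
they are typical with probability tending to one.

When they are typical, \eqref{eq:typ} gives
\[
E_k(\s V_{k,b})=\xi\,P_{V_k|O_k}(\s V_{k,b}|\s O_{k,b})\le\xi\,2^{-N\epsilon}q_k,
\]
where $\xi\sim\mathrm{Exp}(1)$ is the minimum in Step~3 at Tx~$k$. Hence, with
probability tending to one, the true descriptions are also light, the true path
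passes every block, and $\s V_{k,b}\in\mathcal L_{k,b}$ if $\ell_k>0$.

If $\ell_k=0$, then $P_{V_k|O_k}=P_{V_k|O_1O_2}=P_{V_k|O_\kb}$ on the support of
$(O_1,O_2)$. Step~3 at Tx~$k$ and Step~4 at Tx~$\kb$ then minimize the same
function, so $\mathcal L_{k,b}=\{\s V_{k,b}\}$ almost surely.

The correct answer thus qualifies in every search with probability tending to
one. It remains to exclude wrong answers.

\subsubsection{Errors at the Txs}
By symmetry, consider Tx~1. If $R_{2,c}=\ell_2=0$, Step~2 has no wrong
candidate. Otherwise $R_{2,c}<\alpha_2$ by (C1). The weights used in a block are
independent of that block's $\s O_1$, so (T1) gives
\[
\E|\mathcal L_{2,b-1}|\le2^{N(H(V_2|O_1)+2\epsilon)}q_2=2^{N(\ell_2+5\epsilon)}.
\]
This bound also holds for the singleton lists used when $b=1$ or $\ell_2=0$.
Given $\mathcal F_{b-1}$ and the true sequences of block $b$, a word
$\s u_2(a)$ with $a\ne A_{2,b}$ still has the law $P_{U_2|U_0}=P_{U_2|U_0U_1}$.
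By (T2), the expected number of wrong candidates that make \eqref{eq:tx} typical
is at most
\begin{multline*}
2^{NR_{2,c}}\,\E|\mathcal L_{2,b-1}|\,2^{-N(I(U_2;X_1Z_1|U_0U_1)-4\epsilon)}\\
\le2^{N(R_{2,c}-\alpha_2+9\epsilon)}\to0.
\end{multline*}

\subsubsection{Errors at the Rx}
If $R_1=R_2=0$, there is nothing to decode, so by (C3) assume $R_1+R_2<\gamma$.
Call $(m_{k,b},\s v_{k,b})_{k=1,2}$ the \emph{common part} of an entry. A path
that yields wrong messages falls under one of two cases.

\emph{Case 1: some common part in blocks $1,\ldots,B$ is wrong.}
Condition on the values of $A^T$ and $\s Y_1,\ldots,\s Y_T$. Whether these values
occur depends only on the channel randomness and on the codebooks indexed by
prefixes of the given history. All other codebooks, which we call
\emph{unused}, thus remain independent and keep their original law.

Fix the entries of a path before some block $t$, and suppose they select an
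unused codebook for block $t$. There are at most $2^{N(R_1+R_2)}$ choices of
message indices for the next entry. For each choice, the five codewords in
\eqref{eq:rx} have the law $P_{\U X_1X_2}$. By (T2) and
$I(\U X_1X_2;Y)=I(X_1X_2;Y)$, they are typical with $\s Y_t$ with probability at
most $2^{-N(I(X_1X_2;Y)-4\epsilon)}$. By (T1), at most
$2^{N(H(V_1V_2|\U X_1X_2Y)+2\epsilon)}$ pairs of descriptions then complete a
typical tuple. Independently of the codewords, both members of such a pair are
light with probability at most $q_1q_2$. Multiplying these four factors, the
expected number of entries that pass block $t$ is at most
\begin{equation}\label{eq:branch}
2^{N(R_1+R_2-\gamma+12\epsilon)}\le2^{-N\epsilon}.
\end{equation}

Now consider the paths whose first wrong common part is in block $b\le B$. They
have $a^{b+1}\ne A^{b+1}$, so their codebooks in the $L$ blocks
$b+2,\ldots,b+L+1$ are unused. Since the earlier common parts are the true ones,
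these $L$ tests depend on the path only through its segment of entries
$b,\ldots,b+L+1$. For a fixed segment the tests involve distinct codebooks, so
their probabilities multiply. Sum this product over the last $L$ entries,
starting with the last one and using \eqref{eq:branch} each time, and then over
the first two entries. The expected number of segments that pass all $L$ tests
is at most
\[
2^{2N\kappa}\,2^{-NL\epsilon}\to0.
\]

\emph{Case 2: all common parts in blocks $1,\ldots,B$ are right.}
Then the set $\K:=\{k:j_{k,b}\ne J_{k,b}\}$ is nonempty for some $b\le B$, and
$R_{k,p}>0$ for all $k\in\K$. All sequences in \eqref{eq:rx} are the true ones,
except for the words $\s x_k(A_{k,b},j_{k,b})$ with $k\in\K$. Given
$\mathcal F_{b-1}$ and the true sequences of block $b$, these words have the law
$\prod_{k\in\K}P_{X_k|U_0U_k}=P_{X_\K|\U X_{\K^c}}$. By (T2) and (C2), the
probability that some such indices make \eqref{eq:rx} typical is at most
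\[
2^{N(\sum_{k\in\K}R_{k,p}-\beta_\K+4\epsilon)}\to0.
\]

\subsubsection{Distortions}
The true sequences of a block are i.i.d.\ $P$. By \eqref{eq:dist} and the law of
large numbers, the empirical distortion of $\psi_k$ on them is at most
$D_k+\epsilon$ with probability tending to one. Say that the real system
\emph{fails} if a Tx guesses wrongly, the Rx outputs wrong messages, or the
empirical distortion of some Tx~$k$ in a block $b\le B$ exceeds $D_k+\epsilon$.
We have shown that the failure probability vanishes, uniformly in the messages.
Average over the messages and fix, for each $n$, a tree of codebooks whose
failure probability is at most the mean. These deterministic codes have
vanishing error probability and satisfy \eqref{eq:final} for both $k$.

Finally, the model does not give $W_k$ to the estimator. For a deterministic
code, the joint pmf of messages, states, inputs, and outputs depends on $w_k$
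only through the factor
\[
P_{W_k}(w_k)\prod_{i=1}^n\mathbf 1\{x_{k,i}=\Omega_{k,i}(w_k,z_k^{i-1})\}.
\]
Hence $W_k$ and $S_k^n$ are independent given $(X_k^n,Z_k^n)$. For each
$(x_k^n,z_k^n)$, replace $W_k$ in the estimator by the value that minimizes the
conditional expected distortion given $(x_k^n,z_k^n)$. The resulting estimator
has the form $\phi_k(X_k^n,Z_k^n)$, and its distortion is no larger.

\section{Choice of the Rate Split}\label{app:rates}

Assume \eqref{eq:region}, let $\eta>0$, and write $r^+:=\max\{r,0\}$. Set
\begin{align*}
R_{k,c}&:=(\min\{R_k,\alpha_k\}-\eta)^+,\\
R_{k,p}&:=(R_k-\alpha_k-\eta)^+,
\end{align*}
and $R_k':=R_{k,c}+R_{k,p}$. By \eqref{eq:alpha}, $R_k$ is the sum of the
nonnegative numbers $\min\{R_k,\alpha_k\}$ and $(R_k-\alpha_k)^+$. Thus
$R_k-2\eta\le R_k'\le R_k$, and $R_k'<R_k$ unless $R_k=0$. For the rates
$(R_1',R_2')$, Condition (C3) now follows from \eqref{eq:gamma} and (C2) from
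\eqref{eq:beta}. Condition (C1) holds unless $\alpha_k=0<\ell_k$.

For each $k$ with $\alpha_k=0<\ell_k$, replace $V_k$ by a new erasure symbol with
probability $\theta\in(0,1)$, independently of everything else, and extend
$\psi_\kb$ arbitrarily. The pmf still has the form \eqref{eq:pmf}. The erasure
multiplies $\ell_k$ by $1-\theta$, which makes $\alpha_k$ positive while
$R_{k,c}=0$, and it does not affect $\ell_\kb$ or $\alpha_\kb$. So (C1) now holds.
For small $\theta$, continuity preserves the strict inequalities in (C2) and
(C3), and the distortions grow by at most $\eta$.

Section~\ref{sec:proof} therefore gives
$(R_1',R_2',D_1+\eta,D_2+\eta)\in\CD$. Since $\CD$ is closed, letting
$\eta\to0$ yields $(R_1,R_2,D_1,D_2)\in\CD$.

\end{document}
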